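# Local Rates for Mixture Density Approximation and Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Barron bounded the error of a $k$-component approximation to a mixture density by a multiple of $1/k$. We ask for the actual rate at a given mixing distribution $P$. Their index of regularity is replaced by a decreasing sequence of widths $w_r$, where $w_r^2$ is at most the tail sum of the squared canonical correlations between parameter and observation. We assume $w_0<\infty$. For any family of components, deleting components one at a time gives chi-square error at most $w_r^2/(k-r-4)$. A Kullback-Leibler bound follows when density ratios are bounded. The same widths govern estimation: for $b>1$, the minimax risk over mixing distributions between $P/2$ and $3P/2$ is $O(n^{-b/(b+1)})$ if and only if $w_k^2/k=O(k^{-b})$. For families with polynomial covering numbers, our approximation exponent is exact on this neighborhood. Under Li and Barron's Lipschitz condition, one Minimum Description Length estimator attains, at every $P$ and up to a logarithm, every rate $n^{-s}$ with $s<1$ that is available to an estimator told the neighborhood. For centered Gaussian location mixtures with means in a fixed ball, we also give upper and lower Hellinger approximation bounds at each individual density, with constants free of the dimension.

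## 1 Introduction

A mixture density may involve infinitely many components, while a fitted model has finitely many. Li and Barron [1] bounded the cost of this restriction, in analogy with Barron's bound for sigmoidal networks [2]. They obtained approximation error of order $1/k$ and risk of order $n^{-1/2}$, apart from logarithms. These rates are the same for every mixture, and much faster ones are known for special families. Here we identify a quantity that determines the rate, and we show that a penalized likelihood choice among finite mixtures adapts to it.

Let $G=\{\phi_\theta:\theta\in\Theta\}$ be a jointly measurable family of densities on a standard Borel space. Write $g_P=\int\phi_\theta\,P(d\theta)$, and let $\mathcal C$ be the class of all such mixtures. The symbol $f_k$ denotes a mixture of at most $k$ members of $G$. We use

$$D(f\|g)=\int f\log\frac fg,\qquad \chi^2(g\|f)=\int\frac{(g-f)^2}{f},\qquad H^2(f,g)=\int(\sqrt f-\sqrt g)^2 ,$$

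the last of which is at most each of the other two.

Let $F$ be a probability distribution under which $0<g_P<\infty$ almost surely, and regard $V_\theta=\phi_\theta/g_P-1$ as a point of $L^2(F)$. The constants of [1] are

$$c^2=1+\int\|V_\theta\|^2P(d\theta),\qquad a=\sup_{\theta,\theta',x}\log\frac{\phi_\theta(x)}{\phi_{\theta'}(x)},$$

and the result there is that some $f_k$ has $\int\log(g_P/f_k)\,dF\le 4[a+\log(3\sqrt e)]\,c^2/k$. In place of $c$ we use the average widths

$$w_r(F,P)=\inf_{\dim W\le r}\int \operatorname{dist}(V_\theta,W)\,P(d\theta),\tag{1}$$

where $W$ ranges over linear subspaces of $L^2(F)$. When $F$ has density $g_P$ we write $w_r(P)$, or just $w_r$.

**Throughout, $w_0$ is assumed finite.** This is weaker than finiteness of $c$ or of $a$, because $w_0^2\le c^2-1\le e^a$. Dominated convergence then gives $w_r\downarrow0$.

**THEOREM 1** *For every family $G$ and all integers $r\ge0$ and $k\ge r+5$,*

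$$\inf_{f_k}\int\Big(\frac{f_k}{g_P}-1\Big)^2dF\le\frac{w_r^2(F,P)}{k-r-4}.\tag{2}$$

*If $a<\infty$, then also*

$$\inf_{f_k}\int\log\frac{g_P}{f_k}\,dF\le\Big(a+\frac12\Big)\frac{w_r^2(F,P)}{k-r-4}.\tag{3}$$

*The parameters of the components may be restricted to any set of full $P$-measure.*

If $F$ has density $f$, then (3) bounds $D(f\|f_k)-D(f\|g_P)$. If $F$ is an empirical distribution, it bounds the average log-likelihood lost by using only $k$ components.

Now take $f=g_P$ and suppose $c<\infty$. The eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of the covariance operator of $V_\theta$ are the squared canonical correlations between $\theta\sim P$ and $X\sim\phi_\theta$. They sum to $c^2-1$. Letting the first $r$ eigenvectors span $W$ gives

$$\inf_{f_k}\chi^2(f_k\|f)\le\frac1{k-r-4}\sum_{j>r}\lambda_j .\tag{4}$$

So the index of [1] is a trace, and only the tail of that trace has to be paid for. The constant one cannot be lowered. For $M$ equally weighted disjoint components the trace is $M-1$, and the error is $M/k-1$ when $k\le M$.

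The two factors in (4) are familiar separately. Sampling and greedy selection give $1/k$. Matching finitely many integrals by Carathéodory's theorem gives a tail sum, as in Ghosal and van der Vaart [3] and Ma, Wu and Yang [4] for Gaussian mixtures, and Hayakawa, Oberhauser and Lyons [5] for general kernels. Their product is known, up to constants, for weights of either sign (Dolbeault, Krieg and Ullrich [6]), but such weights need not produce a density.

For a first example, suppose that $\theta\mapsto V_\theta$ is Hölder smooth of order $\alpha$ on a cube, and that $O(\delta^{-d_0})$ cubes of side $\delta$ cover the support of $P$. Spanning $W$ by Taylor coefficients gives $w_r=O(r^{-\alpha/d_0})$, so the error is $O(k^{-1-2\alpha/d_0})$. Rates of this form were found for networks by Makovoz [7] and by Siegel and Xu [8]. Here they hold for every $\alpha$ with convex weights.

For a second example, let $\phi_\theta$ be the $N(\theta,I)$ density on $\mathbb R^d$. Let $P$ be any distribution with mean zero on the box $|\theta_i|\le R_i$. Jensen's inequality gives $g_P\ge e^{-\sum R_i^2/2}\phi_0$. The squared coefficients of $\phi_\theta/\phi_0$ in the orthonormal Hermite basis are at most $t_\alpha=\prod_iR_i^{2\alpha_i}/\alpha_i!$. For $0<p<1$, the sum $S_p=\sum_\alpha t_\alpha^p$ is bounded in terms of $p$ and $\sum R_i^{2p}$. Retaining the $r-1$ largest terms, together with the constant function, gives

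$$w_r^2\le e^{\sum R_i^2/2}\,S_p^{1/p}\,r^{1-1/p}.$$

The chi-square error is therefore $O(k^{-1/p})$, with a constant that depends only on $p$ and $\sum R_i^{2p}$. Thus rates free of the dimension can be much faster than $1/k$.

We next show that the widths cannot be replaced by anything much smaller, whatever $P$ is. Define

$$\mathcal N(P)=\{g_{P'}:\ P'\text{ a probability measure},\ \tfrac12P\le P'\le\tfrac32P\}.$$

Put $h_k(f)=\inf_{f_k}H(f,f_k)$, with components anywhere in $G$, and $\bar h_k=\sup_{f\in\mathcal N(P)}h_k(f)$. Let $b(P)\in[1,\infty]$ be the supremum of the exponents $b$ for which $w_k^2/k=O(k^{-b})$.

**THEOREM 2** *For $r\ge1$ we have $\bar h_{2r+5}\le3w_r/\sqrt r$. Suppose further that, for some $K\ge4$ and all $0<\epsilon\le2$,*

$$G\text{ is covered by at most }(K/\epsilon)^d\text{ Hellinger balls of radius }\epsilon.\tag{5}$$

*Then for $L>1$ and every integer $m\ge L(d+1)k$,*

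$$\frac{w_m-w_{2m}}{\sqrt m}\le600\,K^{1/L}\,\bar h_k^{\,1-1/L}.\tag{6}$$

*Under (5), $b(P)$ is the supremum of the exponents $b$ for which $\bar h_k^2=O(k^{-b})$. Moreover, the densities $f$ with $h_k^2(f)=O(k^{-b})$ for some $b>b(P)$ form a meager subset of the complete metric space $(\mathcal N(P),H)$.*

For Gaussians we can dispense with both the neighborhood and the factor $d+1$, at the price of a gap in the powers.

**THEOREM 3** *Let $G$ consist of the $N(\theta,I)$ densities on $\mathbb R^d$ with $|\theta|\le R$, and let $P$ have mean zero. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of the kernel $e^{\theta\cdot\theta'}$ on $L^2(P)$, padded with zeros. For $0<\eta<1/2$ and $k\ge1$,*

$$h_k^2(g_P)\ge C^{-1}\nu_{k+1}^{\,2+\eta},\qquad h_{2k+3}^2(g_P)\le C\,\nu_{k+1}^{\,1/2-\eta},\tag{7}$$

*where $C$ depends only on $R$ and $\eta$.*

Section 2 proves Theorem 1 by deleting components one at a time. Sections 3 and 4 prove Theorems 2 and 3. Section 5 shows that the widths also determine the polynomial rates of estimation on $\mathcal N(P)$, and that Minimum Description Length (MDL) attains those rates without knowing $P$.

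## 2 An iterative reduction of the mixture

The construction in [1] starts from one component and adds others. Ours starts from many and removes them. It proves the following statement in a separable Hilbert space.

**LEMMA 1** *Let $V$ be a random vector with $E\|V\|<\infty$, let $\dim W\le r$, and let $k\ge r+4$ and $\epsilon>0$. There is a convex combination $\bar v$ of at most $k$ values of $V$ such that*

$$\|\bar v-EV\|^2\le\frac{(E\operatorname{dist}(V,W))^2}{k-r-3}+\epsilon$$

*and the projection of $\bar v-EV$ on $W$ has norm at most $\epsilon$.*

Moving weights inside the null space of a few constraints is the idea behind Carathéodory's theorem and the method of Beck and Fiala [9]. The closest earlier result we know is Bansal's rounding theorem [10], which combines such moves with variance bounds like those of independent sampling. The step below is deterministic and gives the sharp constant.

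First suppose that $V$ takes finitely many values $v_i$ with probabilities $p_i$. Let $y_i$ be the part of $v_i$ orthogonal to $W$, and put $S=\sum p_i\|y_i\|$. We maintain a probability vector $t$, initially $p$, for which

$$e=\sum_i(t_i-p_i)v_i\perp W,\qquad\sum_it_i\|y_i\|=S.\tag{8}$$

Suppose that $m>k$ of the weights are positive, and index them by $1,\dots,m$. Put $x_i=t_iy_i$ and $Xu=\sum u_ix_i$. Let $\mathcal U$ be the space of vectors $u\in\mathbb R^m$ satisfying

$$\sum u_it_i=0,\quad\sum u_it_i(v_i-y_i)=0,\quad\sum u_i\|x_i\|=0,\quad\langle e,Xu\rangle=0.\tag{9}$$

Its dimension is at least $m-r-3>0$. We claim that

$$\min_{u\in\mathcal U,\ \|u\|_\infty=1}\|Xu\|^2\le\frac{S^2}{(m-r-3)^2}.\tag{10}$$

To see this, take $\delta>0$, and set $\sigma_i=\|x_i\|+\delta$ and $T=\operatorname{diag}(\sqrt{\sigma_i})$. Let $Q$ be the orthogonal projection of $\mathbb R^m$ onto $T\mathcal U$. The columns $u^{(1)},\dots,u^{(m)}$ of $T^{-1}Q$ belong to $\mathcal U$. Since a projection does not increase the Hilbert-Schmidt norm,

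$$\sum_i\|Xu^{(i)}\|^2=\|XT^{-1}Q\|_{HS}^2\le\sum_i\frac{\|x_i\|^2}{\sigma_i}\le S.$$

The $i$th entry of $u^{(i)}$ is $Q_{ii}/\sqrt{\sigma_i}$. The Cauchy-Schwarz inequality therefore gives

$$\sum_i\|u^{(i)}\|_\infty^2\ge\sum_i\frac{Q_{ii}^2}{\sigma_i}\ge\frac{(\operatorname{tr}Q)^2}{\sum_i\sigma_i}\ge\frac{(m-r-3)^2}{S+m\delta}.$$

The minimum in (10) is at most the ratio of these two sums. Letting $\delta\to0$ proves the claim.

Take a minimizer $u$, with its sign chosen so that some entry equals $-1$, and replace each $t_i$ by $t_i(1+u_i)$. The new weights are nonnegative, and at least one of them vanishes. The first three conditions in (9) preserve the total mass and (8). The error becomes $e+Xu$, and by the fourth condition its squared norm is $\|e\|^2+\|Xu\|^2$.

Repeat until at most $k$ weights are positive. Each value of $m$ occurs at most once, so at the end

$$\|e\|^2\le\sum_{m>k}\frac{S^2}{(m-r-3)^2}\le\frac{S^2}{k-r-3}.$$

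This proves the finite case, with $\epsilon=0$.

For general $V$, apply the finite case to the empirical distribution of $N$ independent copies. By the strong law of large numbers in Hilbert space, its mean tends to $EV$ and its value of $S$ tends to $E\operatorname{dist}(V,W)$. Lemma 1 follows.

To prove Theorem 1, take $V=V_\theta$ with $\theta\sim P$, so that $EV=0$ by Fubini's theorem. Choose a nearly optimal subspace in (1) and adjoin the constant function, which raises the dimension to at most $r+1$. A convex combination of $k$ values of $V$ has the form $\rho-1$ with $\rho=f_k/g_P$. So for every $\epsilon>0$, Lemma 1 gives an $f_k$ with

$$\int(\rho-1)^2dF\le\frac{w_r^2(F,P)}{k-r-4}+\epsilon,\qquad\Big|\int(\rho-1)\,dF\Big|\le\epsilon.$$

This proves (2). We now use an elementary inequality from [1],

$$\rho-1-\log\rho\le\big(\tfrac12+\log^-\rho\big)(\rho-1)^2,\qquad\rho>0,\tag{11}$$

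where $\log^-\rho=\max(0,-\log\rho)$. Since $\rho\ge e^{-a}$, integrating (11) gives (3).

The parameters were sampled from $P$, so they may be required to lie in any set of full measure. In particular the components may be taken to vanish almost everywhere on $\{g_P=0\}$. With $F=g_P$, the integral in (2) is then $\chi^2(f_k\|g_P)$. This finishes the proof of Theorem 1.

## 3 Lower bounds on the approximation error

Fix $P$, write $f=g_P$ and $\mathcal N=\mathcal N(P)$, and work in $L^2(f)$. The members of $\mathcal N$ are the densities $f\rho$ with

$$\rho=1+E[u(\theta)V_\theta],\qquad|u|\le\tfrac12,\quad Eu=0.$$

Every such $\rho$ takes values in $[1/2,3/2]$. For any two densities $f\rho$ and $f\rho'$ with ratios in this range,

$$\tfrac16\|\rho-\rho'\|^2\le H^2(f\rho,f\rho')\le\tfrac12\|\rho-\rho'\|^2,\qquad D(f\rho\|f\rho')\le2\|\rho-\rho'\|^2.\tag{12}$$

The ratios of members of $\mathcal N$ form the image of a weak-star compact subset of $L^\infty(P)$ under a map that is continuous into the weak topology. They therefore form a closed set, and $(\mathcal N,H)$ is complete.

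The widths are stable on $\mathcal N$. Let $\frac12P\le P'\le\frac32P$ and $f'=g_{P'}$. Multiplication by $f/f'$ maps $L^2(f)$ to $L^2(f')$ with norm at most $\sqrt2$, and

$$\phi_\theta/f'-1=(f/f')V_\theta+(f/f'-1).$$

Take the image of $W$ under this map and adjoin $f/f'-1$. Since $\frac32\sqrt2\le3$, we obtain

$$w_{r+1}(P')\le3w_r(P).\tag{13}$$

Together with (2), this proves the first assertion of Theorem 2.

The remaining assertions rest on the fact that large widths force $\mathcal N$ to have large volume. Siegel and Xu [11] used a related comparison of determinants and entropy for symmetric convex hulls. The neighborhood can be much smaller than the convex hull, and we use a formula of Vitale [12] to compute its volume. It states that if $Y_1,\dots,Y_m$ are independent copies of an integrable random vector $Y$ in $\mathbb R^m$, then

$$\operatorname{vol}\{E[uY]:0\le u\le1\}=\frac1{m!}\,E|\det(Y_1,\dots,Y_m)|.\tag{14}$$

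**LEMMA 2** *If $\mathcal N$ is covered by $N$ Hellinger balls of radius $\epsilon$, then for every $m\ge1$,*

$$w_m-w_{2m}\le200\sqrt m\,N^{1/m}\epsilon .$$

For the proof, let $Z=\{E[uV]:|u|\le1\}$. Since $EV=0$, we may replace $u$ by $u-Eu$, which shows that $f(1+z/4)\in\mathcal N$ for each $z\in Z$. By (12), $Z$ is then covered by $N$ sets of diameter at most $8\sqrt6\,\epsilon$.

Take any $\Delta$ with $0<\Delta<w_m-w_{2m}$. If there is none, the lemma is trivial. Choose $W'$ of dimension at most $2m$ with $E\operatorname{dist}(V,W')\le w_m-\Delta$, and let $Y$ be the projection of $V$ on $W'$. For every subspace $W$ of dimension at most $m$,

$$E\operatorname{dist}(Y,W)\ge E\operatorname{dist}(V,W)-E\|V-Y\|\ge\Delta .$$

The volume of the parallelepiped spanned by independent copies $Y_1,\dots,Y_m$ is the product of the distances from each $Y_j$ to the span of its predecessors. By successive conditioning, its expectation is at least $\Delta^m$.

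Fix an orthonormal basis of $W'$. By the Cauchy-Binet formula, this volume is at most the sum of the absolute values of the $m\times m$ minors, and there are at most $4^m$ of those. Hence the orthogonal projection $\Pi$ onto the span of some $m$ basis vectors satisfies

$$E|\det(\Pi Y_1,\dots,\Pi Y_m)|\ge(\Delta/4)^m .$$

We have $\Pi Y=\Pi V$, so (14) gives

$$\operatorname{vol}(\Pi Z)\ge\frac{2^m}{m!}\Big(\frac\Delta4\Big)^m\ge\Big(\frac{\Delta}{2m}\Big)^m.$$

On the other hand, the unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. The cover of $Z$ therefore gives

$$\operatorname{vol}(\Pi Z)\le N\big(8\sqrt6\,\epsilon\sqrt{2\pi e/m}\big)^m .$$

Comparing the two bounds proves Lemma 2, because $16\sqrt{12\pi e}<200$.

We now prove (6). Take $\bar h_k<\epsilon\le2$. In a $k$-component mixture, replace each component by the center of a ball from (5). By joint convexity of $H^2$, this moves the mixture by at most $\epsilon$.

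Next replace the vector of square roots of the weights by a point of an $\epsilon$-net of the nonnegative part of the unit sphere. Such a net needs at most $(4/\epsilon)^k$ points, and this step also moves the mixture by at most $\epsilon$. Thus $\mathcal N$ is covered by at most $(K/\epsilon)^{(d+1)k}$ balls of radius $3\epsilon$. Apply Lemma 2 and let $\epsilon\downarrow\bar h_k$ to get (6).

To pass from differences of widths to the widths themselves, we use the following implication for $b>1$:

$$w_m-w_{2m}=O(m^{(1-b)/2})\quad\Longrightarrow\quad w_m^2/m=O(m^{-b}).\tag{15}$$

It follows by summing over $m,2m,4m,\dots$, since $w_r\to0$.

Suppose that $\bar h_k^2=O(k^{-b})$ with $b>1$. Apply (6) with $k=\lfloor m/(L(d+1))\rfloor$, and then (15). This gives $b(P)\ge b(1-1/L)$ for all large $L$, so $b(P)\ge b$. The first assertion of Theorem 2 supplies the reverse comparison of exponents.

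Finally, fix $b>b(P)$ and $A<\infty$, and consider the closed set

$$\{f'\in\mathcal N:\ h_k^2(f')\le Ak^{-b}\text{ for all }k\}.$$

If it had an interior point $f'$, it would contain $(1-t)f'+t\mathcal N$ for some $t>0$. By (12), covers of this shrunken copy give covers of $\mathcal N$ with radii larger by a fixed factor. The preceding argument would then give $b(P)\ge b$, a contradiction. So the set is nowhere dense. Taking the union over rational $A$ and $b$ completes the proof of Theorem 2.

## 4 Gaussian mixtures in any dimension

In this section $C$ depends only on $R$ and $\eta$, and $f=g_P$. Define

$$\Phi(\theta)=\bigoplus_{\ell\ge0}\frac{\theta^{\otimes\ell}}{\sqrt{\ell!}},\qquad\Sigma=E[\Phi(\theta)\otimes\Phi(\theta)].$$

Since $\langle\Phi(\theta),\Phi(\theta')\rangle=e^{\theta\cdot\theta'}$, the nonzero eigenvalues of $\Sigma$ are the nonzero $\nu_j$. Their sum is at most $e^{R^2}$.

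We use two standard facts [13]. First, the map $\Phi(\theta)\mapsto\phi_\theta/\phi_0$ extends to an isometry from the symmetric tensors to $L^2(\phi_0)$, and it takes tensors of order $\ell$ to polynomials of degree $\ell$. Second, a polynomial $\psi$ of degree at most $2J$ satisfies $\|\psi\|_4\le3^J\|\psi\|_2$ under $\phi_0$.

For $0<\tau\le e^{R^2}$, let $J$ be the least positive integer with $\sum_{\ell>J}R^{2\ell}/\ell!\le\tau/2$. Then $J=o(\log(1/\tau))$ as $\tau\to0$, so

$$J\le6^J\le C\tau^{-\eta/2}.\tag{16}$$

The lower bound in (7) is a rank argument, of the kind used on the line in [4]. We may assume $\tau=\nu_{k+1}>0$. Discarding the orders above $J$ subtracts from the kernel a positive semidefinite kernel of trace at most $\tau/2$. Hence there is a $(k+1)$-dimensional space of symmetric $y=(y_0,\dots,y_J)$ on which

$$E\langle y,\Phi(\theta)\rangle^2\ge\tfrac\tau2\|y\|^2.$$

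Given any $f_k$, choose a unit vector $y$ in this space such that $q(\theta)=\langle y,\Phi(\theta)\rangle$ vanishes at all the means of $f_k$. Then $q^2=\langle y',\Phi\rangle$, where

$$y'=\sum_{i,j\le J}\binom{i+j}{i}^{1/2}y_i\otimes y_j,\qquad\|y'\|\le\Big(\sum_{i\le J}2^{i/2}\|y_i\|\Big)^2\le2^{J+1}.$$

The symmetrization of $y'$ corresponds to a polynomial $\psi$ with $\int\psi\phi_\theta=q(\theta)^2$ and $\|\psi\|_4\le2\cdot6^J$. For $|\theta|\le R$, Cauchy-Schwarz gives $\int\psi^2\phi_\theta\le e^{R^2/2}\|\psi\|_4^2$. Therefore

$$\frac\tau2\le\int\psi\,(f-f_k)\le H(f,f_k)\Big(\int\psi^2(\sqrt f+\sqrt{f_k})^2\Big)^{1/2}\le4\cdot6^Je^{R^2/4}H(f,f_k).$$

With (16), this is the lower bound.

For the upper bound, take $\nu_{k+1}<\tau\le e^{R^2}$. Every compression of $\Sigma$ to a subspace has at most $k$ eigenvalues above $\tau$. Jensen's inequality gives $f\ge e^{-R^2/2}\phi_0$, so for any mixing distribution $P'$,

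$$H^2(f,g_{P'})\le e^{R^2/2}\|E_{P'}\Phi-E_P\Phi\|^2.\tag{17}$$

Many small eigenvalues may have a large sum, so we first move the means into a space of low dimension. Let $\Gamma$ be spanned by the leading $\min(k,d)$ eigenvectors of $E\theta\theta^T$. Write $\theta=\xi+\zeta$ with $\xi\in\Gamma$ and $\zeta\perp\Gamma$. Then $E\zeta\zeta^T\preceq\tau I$. Applying Cauchy-Schwarz to each coordinate of a random tensor $T$ gives $\|E[\zeta\otimes T]\|^2\le\tau E\|T\|^2$.

The difference $\theta^{\otimes\ell}-\xi^{\otimes\ell}$ is the sum of the $\ell$ terms $\xi^{\otimes(i-1)}\otimes\zeta\otimes\theta^{\otimes(\ell-i)}$. Consequently

$$\|E\Phi(\theta)-E\Phi(\xi)\|^2\le\tau\sum_{\ell\ge1}\frac{\ell^2R^{2\ell-2}}{\ell!}\le C\tau.\tag{18}$$

Next we build subspaces one tensor order at a time, a device used by Liu and Li [14] and by Diakonikolas and Kane [15]. Put $U_0=\mathbb R$. Let $U_{\ell+1}$ be spanned by the leading $k$ eigenvectors of the compression of $\Sigma$ to $U_\ell\otimes\Gamma$, or by all of them if there are fewer. The space $U_\ell\otimes\Gamma$ has dimension at most $k^2$, and $\Phi(\theta)$ and $\Phi(\xi)$ have the same projection on it.

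By Pythagoras' theorem, the numbers $t_\ell=E\operatorname{dist}^2(\xi^{\otimes\ell},U_\ell)/\ell!$ satisfy

$$t_0=0,\qquad t_{\ell+1}\le\frac{R^2}{\ell+1}\,t_\ell+k^2\tau .$$

Hence $t_\ell\le e^{R^2}k^2\tau$ for all $\ell$. The sum $U_0\oplus\dots\oplus U_J$ has dimension at most $1+Jk$. Let $W$ be spanned in the same way by the leading $k$ eigenvectors of the compression of $\Sigma$ to this sum. Then

$$E\operatorname{dist}^2(\Phi(\xi),W)\le Je^{R^2}k^2\tau+\tau/2+Jk\tau\le CJk^2\tau .$$

Apply Lemma 1 to $\Phi(\xi)$, with $r=k$ and $2k+3$ components. With (17) and (18), this gives $h_{2k+3}^2(f)\le CJk\tau$. Lemma 1 applied to $\Phi(\theta)$ with $W=\{0\}$ gives $h_{2k+3}^2(f)\le C/k$. The geometric mean of the two bounds is $C\sqrt{J\tau}$. Use (16) and let $\tau\downarrow\nu_{k+1}$ to finish the proof of Theorem 3.

## 5 Risk bounds for an oracle and for the MDL estimator

Consider first an oracle who is told $P$, and is told that the data are drawn from some member of $\mathcal N(P)$. The oracle knows the support of the mixing distribution, and knows all its weights within a factor of three. With $n$ independent observations, its minimax risk is

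$$R_n(P)=\inf_{\hat f}\sup_{f'\in\mathcal N(P)}E\,D(f'\|\hat f).$$

**THEOREM 4** *For every family $G$, every $P$ with $w_0<\infty$, and every $b>1$,*

$$R_n(P)=O(n^{-b/(b+1)})\quad\text{if and only if}\quad w_k^2/k=O(k^{-b}).\tag{19}$$

*The same is true with $H^2$ in place of $D$.*

Theorems 1 and 4 together say that if any method estimates well near $P$, then small finite mixtures approximate well near $P$.

For sufficiency we construct a series estimator. Let $f=g_P$, let $r\ge1$ and $\dim W\le r$, and let $Y$ be the part of $V$ orthogonal to $W$. Put $S=E\|Y\|$. The operator $\Omega=E[Y\otimes Y/\|Y\|]$, with the integrand read as zero when $Y=0$, has trace $S$. Let $U$ be spanned by $W$ and the leading $r$ eigenvectors of $\Omega$. For a unit vector $h\perp U$ and $|u|\le1/2$,

$$|\langle h,E[uV]\rangle|\le\tfrac12E|\langle h,Y\rangle|\le\tfrac12\sqrt{S\langle h,\Omega h\rangle}\le\frac S{2\sqrt r}.$$

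So whenever $f\rho\in\mathcal N(P)$, the function $\rho-1$ is within $S/(2\sqrt r)$ of $U$.

Let $\psi_j$ be an orthonormal basis of $U$, which has at most $2r$ elements. The sample mean of $\psi_j$, minus the known number $\int\psi_jf$, is an unbiased estimate of $\langle\rho-1,\psi_j\rangle$ with variance at most $3/(2n)$. Project the resulting estimate of $\rho$ onto the closed convex set $\{1/2\le\rho\le3/2,\ \int\rho f=1\}$. This does not increase the error. By (12), and after optimizing over $W$,

$$R_n(P)\le\frac{6r}n+\frac{w_r^2}{2r}.$$

Choosing $r$ of order $n^{1/(b+1)}$ proves sufficiency for both losses.

For necessity we use the usual passage from risk to entropy through Fano's inequality (see Yang and Barron [16]). Put $s=b/(b+1)$. Suppose that for each $n$ some estimator has $EH^2\le An^{-s}$ throughout $\mathcal N(P)$. This follows from either form of the hypothesis.

Fix $0<\epsilon\le1$. Take $M$ members of $\mathcal N(P)$ that lie in one Hellinger ball of radius $2\epsilon$ and have mutual distances greater than $\epsilon$. With $n=\lceil(8A/\epsilon^2)^{1/s}\rceil$, Markov's inequality shows that the member nearest to the estimate is the true one with probability at least $1/2$. By (12), their pairwise divergences are at most $192\epsilon^2$. Fano's inequality gives

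$$\log M\le2(192\,n\epsilon^2+\log2)\le C\epsilon^{-2/b},$$

with $C$ independent of $\epsilon$.

A maximal set of this kind covers, with radius $\epsilon$, the part of $\mathcal N(P)$ inside the ball. One ball of radius 1 covers $\mathcal N(P)$. Halving the radius repeatedly, we cover $\mathcal N(P)$ by at most $\exp(C'2^{2j/b})$ balls of radius $2^{-j}$. Choose $2^{-j}$ within a factor of two of $m^{-b/2}$. Lemma 2 gives $w_m-w_{2m}=O(m^{(1-b)/2})$, and (15) completes the proof of Theorem 4.

We turn to an estimator that is not told $P$. We adopt the conditions of [1]: $\Theta\subset\mathbb R^d$ is a closed cube of side $A$, and

$$\sup_x|\log\phi_\theta(x)-\log\phi_{\theta'}(x)|\le B\|\theta-\theta'\|_1.\tag{20}$$

Then $a\le ABd$, so $w_0$ is finite for every $P$.

Divide each axis into $M=\lceil nABd\rceil$ equal cells, and put $\Lambda=\log(2nM^d)$. A candidate of size $k$ is a mixture of $k$ components whose parameters are cell centers and whose weights are proportional to integers in $\{1,\dots,n\}$. The MDL estimator $\hat f$ minimizes

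$$\sum_{i=1}^n\log\frac1{g(X_i)}+2k\Lambda\tag{21}$$

over all $k\ge1$ and all candidates $g$ of size $k$.

The observations may be independent draws from any distribution $F$. Fix $\theta_0\in\Theta$, and let $P^*$ be any maximizer of $\int\log(g_P/\phi_{\theta_0})\,dF$. One exists by weak compactness and (20). The excess loss of $g$ is

$$\mathcal E(g)=\int\log(g_{P^*}/g)\,dF.$$

When $F$ has a density $f$ at finite divergence from $\mathcal C$, this equals $D(f\|g)-D(f\|\mathcal C)$.

**THEOREM 5** *Assume (20). For every $F$,*

$$E\,\mathcal E(\hat f)\le(2+a)\min_{r\ge0,\ k\ge r+5}\Big\{\Big(a+\frac12\Big)\frac{w_r^2(F,P^*)}{k-r-4}+\frac{2k(\Lambda+1)}n\Big\}.\tag{22}$$

*Moreover, for every mixing distribution $P$ and every $0<s<1$,*

$$R_n(P)=O(n^{-s})\quad\Longrightarrow\quad\sup_{f'\in\mathcal N(P)}E\,D(f'\|\hat f)=O\Big(\Big(\frac{\log n}n\Big)^{s}\Big).\tag{23}$$

*The implied constant in the conclusion may depend on $G$, $P$ and $s$.*

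The first step is the resolvability argument of Barron and Cover [17] and Li [18], which we recall. Write $\rho_g=g/g_{P^*}$ and $\beta(g)=-2\log\int\sqrt{\rho_g}\,dF$. There are at most $(nM^d)^k$ candidates of size $k$, so

$$E\sum_{k,g}e^{-k\Lambda+n\beta(g)/2}\prod_{i=1}^n\sqrt{\rho_g(X_i)}\le\sum_{k\ge1}2^{-k}=1.$$

Keep only the term selected by (21) and apply Jensen's inequality. This yields

$$E\beta(\hat f)\le\min_{k,g}\{\mathcal E(g)+2k\Lambda/n\}.\tag{24}$$

For $g\in\mathcal C$, differentiation along the segment from $g_{P^*}$ to $g$ gives $\int\rho_g\,dF\le1$. Inequality (11) applied to $\sqrt\rho$ gives $\rho-1-\log\rho\le(2+a)(1-\sqrt\rho)^2$ for $\rho\ge e^{-a}$. These two facts imply

$$\mathcal E(g)\le(2+a)\int\big[1-\rho_g+(1-\sqrt{\rho_g})^2\big]dF=2(2+a)\Big(1-\int\sqrt{\rho_g}\,dF\Big)\le(2+a)\beta(g).\tag{25}$$

Now take any $f_k$, with positive weights $p_j$. Move its parameters to cell centers, and use weights proportional to $\lceil np_j\rceil$. The resulting candidate has size at most $k$ and satisfies

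$$g\ge\frac{e^{-1/(2n)}}{1+k/n}\,f_k .$$

Hence $\mathcal E(g)\le\mathcal E(f_k)+2k/n$. Combining this with (3), (24) and (25) proves (22).

For (23), let $F$ have density $g_{P'}\in\mathcal N(P)$, so that we may take $P^*=P'$. Note that $\Lambda=O(\log n)$. If $s\le1/2$, take $r=0$ and $k$ of order $\sqrt{n/\log n}$ in (22).

If $s>1/2$, put $b=s/(1-s)>1$. Theorem 4 and (13) give $w_{j+1}^2(P')/j=O(j^{-b})$, uniformly over the neighborhood. Take $r=j+1$ and $k=2j+5$ in (22), with $j$ of order $(n/\log n)^{1/(b+1)}$. This completes the proof of Theorem 5.

The case $r=0$ of (22) has the order of the risk bound in [1], from which Rakhlin, Panchenko and Mukherjee [19] removed the logarithm for densities bounded above and below. Recent sharp results concern particular models: finite dictionaries in Compton et al. [20], and the Gaussian nonparametric maximum likelihood estimator in Han, Shen and Wu [21] and in Wang and Li [22]. Statement (23) concedes a logarithm, but it applies to every family satisfying (20) and to every mixing distribution, and it compares MDL with an oracle for that distribution. It is a statistical guarantee. We do not claim that (21) can be minimized efficiently, or that the forward greedy procedure of [1] attains (3).
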